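# The blockwise coordinate descent method for hierarchically coupled matroids and jump systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockwise coordinate descent improves a solution of an integer program by re-optimizing one group of variables at a time. On a single matroid it reaches a global optimum if all pairs of variables are among the groups. Its main use, however, is for problems with several coupled stages.

We consider problems with finitely many solutions in which each stage is either a jump M♮-convex function or an arbitrary function on a set of $\ell_1$-diameter at most $\Delta$. The first class includes matroids with linear costs, valuated even delta-matroids, and the cost of graph factors as a function of their degrees. The stages are coupled along a tree of depth $h$ by at most $m$ linear constraints per node, with integer coefficients of absolute value at most $\Delta$. We prove that the method ends in a global optimum whenever every $k$ variables share a block, where $k$ depends only on $m$, $\Delta$ and $h$. For fixed $h$ we obtain $k=(2m\Delta)^{O(m^h)}$, and an exponent of order $m^h$ is necessary. For $h=1$, jump M♮-convex stages and fixed $m$, we show that $\Theta(\Delta^m)$ is the block size at which the distance to an optimal solution becomes bounded independently of the number of variables. For general delta-matroids no bounded block size suffices, even with one coupling constraint.

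As an application, hierarchically coupled matroid problems with integer linear costs are fixed-parameter tractable in $m$, $\Delta$ and $h$.

## 1 Introduction and Literature

Optimizing some variables while the others are held fixed is an old idea. For continuous convex problems, conditions under which it leads to a global optimum go back to Hildreth [Hil57] and Warga [War63]. For integer programs, the method is used to improve plans made in several stages, for example in public transportation [Sch17]. Jäger and Schöbel [JS18] analyzed it in this setting. They showed that blocks of two variables solve matroid optimization problems exactly. For linear objectives, covers of uniform structure and a single coupling constraint, they showed that the result is weakly Pareto optimal. They asked which blocks should be chosen, and for which problem classes, building on matroids and on decomposition, the gap to the optimum can be bounded.

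Two lines of research bear on these questions. The first treats stages that are explicit linear systems. Test sets in the sense of Graver [Gra75] have bounded $\ell_1$-norm for $n$-fold and tree-fold integer programs with bounded parameters [HOR13, CM18, EHK18, KLO18], and the bound is necessarily doubly exponential in the depth [KPW20]. These proofs split the difference of two solutions into elementary changes, any subset of which may be applied. Such a splitting already fails for the spanning trees of $K_4$.

The second line treats one matroid with few side constraints. Eisenbrand, Rohwedder and Węgrzycki [ERW24] proved proximity bounds $(m\Delta)^{O(m)}$ for the feasibility problem under $m$ equations and left the version with costs open. For group labels, Liu, Oki and Xu [LOX26] recently showed that a cheapest basis avoiding a set $F$ of labels lies within $|F|$ exchanges of any cheapest basis. Kobayashi, Murota and Weismantel [KMW12] obtained dimension-dependent optimality criteria for M-convex functions from Hilbert bases. The arguments in [ERW24] and [KMW12] rest on polyhedral convexity. This is lost once a stage carries side constraints of its own. It is also absent for jump systems [BC95], whose convex hulls contain infeasible integer points.

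In this paper we prove one theorem that covers both kinds of stages and also jump M♮-convex functions, with an unbounded total number of constraints. The main results are the following.

- For hierarchies of bounded depth, with boundedly many small-coefficient constraints per node, blocks of bounded size give a global optimum (Theorem 15). The bound does not depend on the number of stages, the number of variables, or the costs.
- For one level of coupling and jump M♮-convex stages, the block size needed for a bounded distance to an optimum is $\Delta^m$, up to a factor depending only on $m$ (Theorem 16 and Example 17).
- The result fails for general delta-matroids, although pairs of variables suffice for them without coupling (Example 18).

To our knowledge, bounds of this kind were not known for even delta-matroids under one level of coupling, nor for general matroids under two levels.

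Our main tool is a *local model* of a function, a finite list of moves that can be combined freely up to a given total number. We show that stages have such models, and that models survive both the addition of arbitrarily many stages and the addition of constraints. Several ingredients have precedents. Combining long exchanges between equally labelled elements is the idea of [ERW24]. Lemma 7 is a counterpart for jump systems of the proximity theorem for M-convex functions in [MMS02], and its proof uses the count from Karger's contraction algorithm [Kar93]. Lagrange multipliers are used for proximity in block-structured programs in [CEH+21]. Lemma 5 is the subject of [Liu26], and we claim no novelty for it.

## 2 Problem definition

We consider problems

$$(P)\qquad \min\{f(x): x\in\mathbb Z^n\}$$

with $f:\mathbb Z^n\to\mathbb R\cup\{\infty\}$. Constraints are expressed by the value $\infty$. Throughout, the feasible set $\operatorname{dom}f=\{x:f(x)<\infty\}$ is finite and nonempty. We write $|x|$ for the $\ell_1$-norm and $[x,y]$ for the smallest integer box containing $x$ and $y$. Multipliers such as $\lambda$ are row vectors, and $f-\lambda W$ denotes the function $x\mapsto f(x)-\lambda Wx$.

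Let $\mathfrak J=\{I_1,\dots,I_p\}$ be a cover of $\{1,\dots,n\}$. Its members are called *blocks*.

**Algorithm BCD**

*Input:* $f$, $\mathfrak J$, and a point $x\in\operatorname{dom}f$.

**Repeat**, for $j=1,\dots,p$:

1. Find a minimizer $x^*$ of $f$ among the points that agree with $x$ outside $I_j$.
2. If $f(x^*)<f(x)$, set $x:=x^*$.

**Until** a whole round leaves $x$ unchanged.

The algorithm terminates because $\operatorname{dom}f$ is finite. Its output is *blockwise optimal*, that is, no change within one block improves it.

**Definition 1.** The cover $\mathfrak J$ is *$k$-complete* if every set of at most $k$ variables is contained in a block.

An *$(x,y)$-increment* is a vector $s=\pm e_i$ with $x+s\in[x,y]$.

**Definition 2** ([Mur06, Mur21]). A function $f$ is *jump M-convex* if for all $x,y\in\operatorname{dom}f$ and every $(x,y)$-increment $s$ there is an $(x+s,y)$-increment $s'$ with

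$$f(x+s+s')+f(y-s-s')\le f(x)+f(y).\tag{1}$$

It is *jump M♮-convex* if the same holds with $s'=0$ also allowed.

We use three facts.

**(F1)** Both properties are preserved by translation, by changing the sign of a variable, by restriction to a box, by adding an affine function, and by adding functions of disjoint sets of variables. On the domain of a jump M-convex function, the sum of the coordinates has constant parity. These statements follow directly from (1).

**(F2)** ([KMT07, Theorems 11 and 12]) Let $f,f'$ be jump M-convex. Let $\tau(x)$ be the vector of the sums of $x$ over the classes of a partition of the variables. Then the *aggregation* $v\mapsto\min\{f(x):\tau(x)=v\}$ and the *convolution* $v\mapsto\min_x\,(f(x)+f'(v-x))$ are jump M-convex.

**(F3)** ([Mur21, Theorem 3.2]) Let $f$ be jump M♮-convex. Define $\tilde f(x_0,x)=f(x)$ if $x_0\in\{0,1\}$ is the parity of $\sum_ix_i$, and $\tilde f(x_0,x)=\infty$ otherwise. Then $\tilde f$ is jump M-convex.

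**Example 3.** The following functions are jump M♮-convex [Mur06, Mur21]:

- linear functions on the bases or the independent sets of a matroid, and more generally M-convex and M♮-convex functions;
- separable convex functions on a box;
- negatives of valuations of even delta-matroids;
- the minimum cost of a subgraph with degree vector $x$ in a given edge-weighted graph.

The last function need not have a convex extension. For two disjoint triangles, $(0,\dots,0)$ and $(2,\dots,2)$ are degree vectors, but their midpoint is not.

From now on we fix integers $m,\Delta\ge1$. A matrix is *$\Delta$-bounded* if its entries are integers of absolute value at most $\Delta$.

**Definition 4.** A *stage* is a function that is jump M♮-convex or whose domain has $\ell_1$-diameter at most $\Delta$. Let $\mathcal C_0$ be the class of stages. For $h\ge1$, let $\mathcal C_h$ consist of the functions

$$f(x)=\begin{cases}\sum_{j}f_j(x^j)&\text{if }Ax=b,\\ \infty&\text{otherwise.}\end{cases}$$

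Here $x=(x^1,x^2,\dots)$ is split into any number of parts, each $f_j$ belongs to $\mathcal C_{h-1}$, and $A$ is a $\Delta$-bounded matrix with $m$ rows.

Zero rows are allowed, so $\mathcal C_{h-1}\subseteq\mathcal C_h$. For example, $\mathcal C_2$ contains the problem of choosing a spanning tree in each of many networks, with $m$ budgets per network and $m$ joint budgets. An inequality is expressed by a slack variable, which forms a stage of its own. Slack variables need not be put into the blocks, since they are determined by the other variables.

A class of functions is *closed* if it is preserved by translation, sign changes of variables, restriction to boxes, and addition of affine functions. Every $\mathcal C_h$ is closed.

A function $g$ is *normalized* if $\operatorname{dom}g\subseteq\mathbb Z^n_{\ge0}$ and $g(0)=0$. In a closed class, the restriction of $f$ to $[x,y]$ with $x\in\operatorname{dom}f$ can be normalized by moving $x$ to the origin. Note that $|u|$ is linear on the domain of a normalized function.

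A point $z\in\operatorname{dom}g$ is *box-minimal* for a normalized $g$ if $g(z)\le g(u)$ for all $u\in[0,z]$. In particular, $g(z)\le0$. Every minimizer is box-minimal.

## 3 Properties of a single stage

### 3.1 Convexity on even points

We call a vector *even* if all its entries are even.

**Lemma 5** (see [Liu26]). *Let $F$ be jump M-convex on $\mathbb Z^K$. If an even vector $v$ is a convex combination $\sum_i\alpha_iy^i$ of even points $y^i\in\operatorname{dom}F$, then $F(v)\le\sum_i\alpha_iF(y^i)$.*

*Proof.* We may assume $v=0$. We use induction on $K$, the case $K=0$ being trivial. Let $\beta=\sum_i\alpha_iF(y^i)$ and suppose $F(0)>\beta$.

Apply the induction hypothesis to the restriction of $F$ to $y_1=0$. It shows that every representation of $0$ as a convex combination of even points of this slice has average value greater than $\beta$. By linear programming duality there is a vector $\pi$ with $F(y)-\pi y>\beta$ for all even $y$ with $y_1=0$. Define

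$$\varphi(j)=\min\{F(y)-\pi y:\ y_1=j,\ y_2,\dots,y_K\text{ even}\}.$$

Then $\varphi(0)>\beta$.

The indicator function of $\{0\}\times(2\mathbb Z\cap[-M,M])^{K-1}$ is jump M-convex. For large $M$, convolving it with $F-\pi$ and restricting to the first axis gives $\varphi$. Hence $\varphi$ is jump M-convex in one variable. By (1), its domain is an interval of $2\mathbb Z$, on which it is convex. Therefore

$$\varphi(0)\le\sum_i\alpha_i\varphi(y^i_1)\le\sum_i\alpha_i\big(F(y^i)-\pi y^i\big)=\beta,$$

a contradiction. □

### 3.2 Long steps

We show that a large box-minimal point forces a long step in a simple direction that does not increase the cost.

**Lemma 6.** *Let $F$ be normalized and jump M-convex, and let $y$ be box-minimal. For every $i$ there is a box-minimal $y'\le y$ with $y'_i=0$ and $|y'|\ge|y|-2y_i$.*

*Proof.* Suppose $y_i>0$, and let $w$ minimize $F$ on $[0,y-e_i]$. Applying (1) to $y$, $w$ and $s=-e_i$ gives an index $j$ with

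$$F(y-e_i-e_j)+F(w+e_i+e_j)\le F(y)+F(w).$$

Since $w+e_i+e_j\in[0,y]$, its value is at least $F(y)$. Thus $y-e_i-e_j$ also minimizes $F$ on $[0,y-e_i]$, and so it is box-minimal. At most $y_i$ repetitions prove the claim. □

A *root* is a vector $r=e_i+e_j$, where $i=j$ is allowed.

**Lemma 7.** *Let $F$ be normalized and jump M-convex on $\mathbb Z^K$, and let $L\ge1$ be an integer. If there is a box-minimal $y$ with $|y|\ge12K^2L$, then $F(2Lr)\le0$ for some root $r$.*

*Proof.* While $y$ has $\sigma\ge3$ positive entries, remove the smallest of them by Lemma 6. This retains at least a fraction $1-2/\sigma$ of $|y|$. Each value of $\sigma$ occurs at most once, and $\prod_{\sigma=3}^K(1-2/\sigma)\ge1/K^2$. We thus reach a box-minimal point supported on at most two coordinates. Omitting the other coordinates, we write it as $y=(a,b)$ with $a\ge b\ge0$ and $a+b\ge12L$.

*Case $b<4L$.* Lemma 6 gives a box-minimal point $(a',0)$ with $a'\ge a-b>4L$. By (F1), $a'$ is even. Since $F(a',0)\le0$, Lemma 5 gives $F(4L,0)\le0$. This is the claim for $r=2e_1$.

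*Case $b\ge4L$.* Let $w\in[0,y]$ be feasible with $w_1<a$. Apply (1) to $w$, $y$ and $s=e_1$, and use the box-minimality of $y$. This gives:

$(*)$ One of $w+(2,0)$ and $w+(1,1)$ lies in $[0,y]$ and has value at most $F(w)$.

Now let $x\in[0,y]$ be feasible with $x_1\le a-2$. We claim that one of $x+(2,0)$ and $x+(2,2)$ lies in $[0,y]$ and has value at most $F(x)$. Using $(*)$ at most twice, we either obtain this directly or find $x+(3,1)\in[0,y]$ with

$$F(x+(3,1))\le F(x+(1,1))\le F(x).$$

In the latter case apply (1) to $x$, $x+(3,1)$ and $s=e_2$. Necessarily $s'=e_1$, so

$$F(x+(1,1))+F(x+(2,0))\le F(x)+F(x+(3,1)).$$

Hence $F(x+(2,0))\le F(x)$, which proves the claim.

Starting at $0$ and using the claim $2L$ times, we reach an even point $x'=(4L,x'_2)$ with $0\le x'_2\le4L$ and $F(x')\le0$. Exchanging the roles of the coordinates gives an even point $x''=(x''_1,4L)$ with $0\le x''_1\le4L$ and $F(x'')\le0$. The segment from $x'$ to $x''$ meets the diagonal in a point $(\beta,\beta)$ with $\beta\ge2L$. So $(2L,2L)$ is a convex combination of $0$, $x'$ and $x''$, and Lemma 5 gives $F(2L,2L)\le0$. □

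## 4 Properties of coupled stages

### 4.1 Local models

In the next definition, $W$ stands for constraints that will be imposed later, higher up in the hierarchy. A pair $(a,\gamma)$ is an offer to change the left-hand sides of these constraints by $a$ at cost $\gamma$.

**Definition 8.** Let $\rho$ be a positive integer, and let $R(t,L)$ be nondecreasing in both arguments. A closed class *has $(\rho,R)$-models* if the following holds. For every normalized $g$ in the class, every $\Delta$-bounded matrix $W$ with $t\ge0$ rows, and every integer $L\ge1$, there is a finite set $\Gamma\subseteq\mathbb Z^t\times\mathbb R$ of *offers* such that:

**(M1)** For any offers $(a_1,\gamma_1),\dots,(a_\ell,\gamma_\ell)$ with $1\le\ell\le L$, repetitions allowed, there is $u\ne0$ with
$$Wu=\sum_ia_i,\qquad g(u)\le\sum_i\gamma_i,\qquad |u|\le\rho\ell.$$

**(M2)** If $\lambda a<\gamma$ for all offers $(a,\gamma)$, then every box-minimal point $z$ of $g-\lambda W$ satisfies $|z|\le R(t,L)$.

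A closed class *has step size $k$* if for every $f$ in it and all $x,y$ with $f(y)<f(x)<\infty$ there is $w\in[x,y]$ with $|w-x|\le k$ and $f(w)<f(x)$.

By (M1), every offer satisfies $\|a\|_\infty\le\rho\Delta$. Both $\rho$ and $R$ may be enlarged.

**Lemma 9.** *Let $f$ belong to a closed class with $(\rho,R)$-models, and let $x,y\in\operatorname{dom}f$. Suppose that no $w\in[x,y]$ with $|w-x|\le\rho$ has $f(w)<f(x)$. Then some minimizer of $f$ on $[x,y]$ has distance at most $R(0,1)$ from $x$. In particular, the class has step size $\max\{\rho,R(0,1)\}$.*

*Proof.* Normalize the restriction of $f$ to $[x,y]$ to a function $g$. Choose $\varepsilon>0$ so small that every minimizer of $g_\varepsilon(u)=g(u)+\varepsilon|u|$ minimizes $g$. Take a model of $g_\varepsilon$ with $t=0$ and $L=1$. An offer with $\gamma\le0$ would give $u\neq0$ with $|u|\le\rho$ and $g(u)<0$, which is excluded. So (M2) applies to the minimizers of $g_\varepsilon$. □

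**Lemma 10.** *The class of jump M♮-convex functions has step size $2$. It has $(4,R_0)$-models with $R_0(t,L)=12(2\Delta+1)^{2t}L$.*

*Proof.* Let $g$ be normalized with negative minimum, and let $y$ be a minimizer of smallest norm. Inequality (1) for $0$ and $y$ gives $u\in[0,y]$ with $1\le|u|\le2$ and $g(u)+g(y-u)\le g(y)$. Since $g(y-u)>g(y)$, we have $g(u)<0$. This proves the step size.

For the models, pass to $\tilde g$ as in (F3) and give the new variable a zero column in $W$. A nonzero feasible point of $\tilde g$ projects to a nonzero point, and box-minimal points lift to box-minimal points. So a model of $\tilde g$ is a model of $g$, and we may assume that $g$ is jump M-convex.

Group the variables by their columns in $W$. There are $K\le(2\Delta+1)^t$ classes. Let $\tau$ be the map of class sums, let $G$ be the aggregation of $g$, and write $Wu=\bar W\tau(u)$. For each root $r$ with $G(2Lr)<\infty$, include the offer

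$$\big(2\bar Wr,\ G(2Lr)/L\big).$$

For (M1), let $r_1,\dots,r_\ell$ be the roots of the chosen offers. The even vector $v=2\sum_ir_i$ is a convex combination of $0$ and the points $2Lr_i$, each of the latter with weight $1/L$. By Lemma 5, $G(v)\le\sum_iG(2Lr_i)/L$. A point $u$ attaining $G(v)$ has $|u|=4\ell$ and $Wu=\bar Wv$, as required.

For (M2), let $z$ be box-minimal for $g-\lambda W$. Let $F$ be the aggregation of the restriction of $g-\lambda W$ to $[0,z]$. Then $F$ is normalized and jump M-convex, and $\tau(z)$ minimizes it. For every root $r$, the assumption on $\lambda$ gives

$$F(2Lr)\ge G(2Lr)-2L\lambda\bar Wr>0.$$

By Lemma 7, $|z|=|\tau(z)|<12K^2L$. □

A function whose domain has diameter at most $\Delta$ has the model $\Gamma=\emptyset$ with $R=\Delta$.

### 4.2 Adding up subproblems

**Lemma 11.** *Let $\mathcal C$ be a closed class with $(\rho,R)$-models and step size $\rho$. Then the sums of arbitrarily many functions from $\mathcal C$ on disjoint sets of variables form a closed class with $(\rho,R^+)$-models, where*

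$$R^+(t,L)=(2\rho\Delta+1)^t\,L\,R(t,L).$$

*Proof.* Closedness is immediate. Let $g(u)=\sum_jg_j(u^j)$ be normalized. After shifting constants, every $g_j$ is normalized. Let $W_j$ be the corresponding columns of $W$, and let $\Gamma_j$ be a model of $g_j$ for $W_j$ and $L$. Put

$$\gamma_j(a)=\min\{g_j(v):\ v\ne0,\ |v|\le\rho,\ W_jv=a\}.$$

If $\gamma_j(a)$ is finite for at least $L$ indices $j$, let $\gamma(a)$ be the $L$-th smallest of these values, and call $(a,\gamma(a))$ a *pooled* offer. Let $\Gamma$ consist of all $\Gamma_j$ and all pooled offers.

For (M1), take $\ell\le L$ offers. Attribute each offer that is not pooled to a summand $j$ whose model contains it, and realize the offers attributed to $j$ together in $g_j$. Then treat the pooled offers one by one. When $(a,\gamma(a))$ is treated, at most $L-1$ summands have been used. So an unused $j$ with $\gamma_j(a)\le\gamma(a)$ exists, and we realize the offer there. The moves involve disjoint variables, so their effects, costs and norms add up.

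For (M2), let $z$ be box-minimal for $g-\lambda W$. Each part $z^j$ is box-minimal for $g_j-\lambda W_j$, and hence $|z^j|\le R(t,L)$. It remains to count the nonzero parts.

If $z^j\ne0$, then $g_j(v)-\lambda W_jv-\varepsilon|v|$ is negative at $v=z^j$ for every $\varepsilon>0$. Apply the step size to this function with $\varepsilon$ sufficiently small. We obtain $v\ne0$ with $|v|\le\rho$ and $g_j(v)\le\lambda W_jv$. So $\gamma_j(a)\le\lambda a$ for some $a$ with $\|a\|_\infty\le\rho\Delta$.

For each $a$ this inequality holds for fewer than $L$ indices $j$, since otherwise the pooled offer would satisfy $\gamma(a)\le\lambda a$. Therefore at most $(2\rho\Delta+1)^tL$ parts of $z$ are nonzero. □

### 4.3 Adding coupling constraints

For a given $\rho$ we put

$$D=(m+1)!\,(\rho\Delta)^m.\tag{2}$$

**Lemma 12.** *Consider finitely many pairs $(a_i,\gamma_i)\in\mathbb Z^m\times\mathbb R$ with $\|a_i\|_\infty\le\rho\Delta$. Suppose that every sum of at least one and at most $D$ pairs, repetitions allowed, with first component $0$ has a positive second component. Then there is $\mu$ with $\mu a_i<\gamma_i$ for all $i$.*

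*Proof.* If there is no such $\mu$, Carver's theorem of the alternative [Schr86, Section 7.8] gives $w\ge0$, $w\ne0$, with $\sum_iw_ia_i=0$ and $\sum_iw_i\gamma_i\le0$. We may take $w$ on an extreme ray of the pointed cone $\{w\ge0:\sum_iw_ia_i=0\}$. Such a ray has at most $m+1$ nonzero entries. By Cramer's rule it has an integer generator with entries at most $m!(\rho\Delta)^m$. The entries sum to at most $D$, which contradicts the assumption. □

**Lemma 13.** *Let $f$ belong to a closed class with step size $\rho$. Let $A$ be $\Delta$-bounded with $m$ rows, and let $\nu\in\mathbb R^m$. For every minimizer $v$ of $f$ there is a minimizer $v'$ of $f-\nu A$ with*

$$|v'-v|\le\rho\, m\, m!\,(\rho\Delta)^{m-1}\,\|A(v'-v)\|_\infty .$$

*Proof.* Write $f_\theta=f-\theta\nu A$. We construct points $v_0=v,v_1,\dots$, each minimizing $f_\theta$ for some $\theta\in[0,1]$. Given $v_i$, take the largest such $\theta$. If $\theta=1$, stop.

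Otherwise $v_i$ does not minimize $f_{\theta+\eta}$ for small $\eta>0$. The step size gives $v_{i+1}$ with $|v_{i+1}-v_i|\le\rho$ and $f_{\theta+\eta}(v_{i+1})<f_{\theta+\eta}(v_i)$. Since $v_i$ minimizes $f_\theta$, the vector $a_i=A(v_{i+1}-v_i)$ satisfies $\nu a_i>0$. Since the domain is finite, $v_{i+1}$ also minimizes $f_\theta$ if $\eta$ is small enough. The values $\nu Av_i$ increase strictly, so the construction stops at some $v'=v_N$.

If $N=0$ we are done. Otherwise the system $\nu'a_i\ge1$, $i=0,\dots,N-1$, is feasible, because a multiple of $\nu$ solves it. By Cramer's rule, a basic solution satisfies $\|\nu'\|_\infty\le m!(\rho\Delta)^{m-1}$. Hence

$$N\le\nu'\sum_ia_i\le m\,m!\,(\rho\Delta)^{m-1}\|A(v'-v)\|_\infty ,$$

and $|v'-v|\le\rho N$. □

**Theorem 14.** *Let $\mathcal C$ be a closed class with $(\rho,R)$-models and step size $\rho$. Consider the restrictions of functions from $\mathcal C$ to systems $Ax=b$ with $m$ rows and $\Delta$-bounded $A$. They form a closed class with $(\rho D,R')$-models, where*

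$$R'(t,L)=2D\,R(t+m,LD).$$

*Proof.* Closedness is immediate. A normalized member $g'$ of the new class is the restriction of some $g\in\mathcal C$ to $Au=0$. Restricting $g$ to $u\ge0$ does not change $g'$, so we may assume that $g$ is normalized.

Given $W$ and $L$, take a model $\Gamma$ of $g$ for the stacked matrix $\binom AW$ and the parameter $LD$. Write its offers as $(a',a,\gamma)$, where $a'$ belongs to $A$ and $a$ to $W$. Let $\Gamma'$ consist of all pairs $(a,\gamma)$ such that $(0,a,\gamma)$ is a sum of at least one and at most $D$ offers from $\Gamma$. Property (M1) for $\Gamma'$, with $\rho D$ in place of $\rho$, follows from (M1) for $\Gamma$.

To prove (M2), abbreviate $R=R(t+m,LD)$. Assume $\lambda a<\gamma$ on $\Gamma'$, and let $y$ be box-minimal for $g'-\lambda W$. We find one multiplier for $A$ at each end of the box $[0,y]$ and then compare the two.

*A multiplier at $0$.* Lemma 12 applies to the pairs $(a',\gamma-\lambda a)$ obtained from $\Gamma$. It gives $\mu$ with $\mu a'+\lambda a<\gamma$ on $\Gamma$. Put $\psi=g-\lambda W-\mu A$. By (M2) for $\Gamma$, every minimizer of $\psi$ on $[0,y]$ has norm at most $R$.

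Choose $\varepsilon>0$ so small that every minimizer of $\psi_\varepsilon(u)=\psi(u)-\varepsilon|u|$ on $[0,y]$ minimizes $\psi$ there. The point $y$ minimizes $\psi$ on $\{u\in[0,y]:Au=0\}$. Hence it is the unique minimizer of $\psi_\varepsilon$ on this set.

*A multiplier at $y$.* Define

$$f(v)=\psi_\varepsilon(y-v)-\psi_\varepsilon(y)\quad\text{for }v\in[0,y],$$

and $f=\infty$ elsewhere. This function is normalized and belongs to $\mathcal C$. Since $Ay=0$, we have $f(v)>0$ for all $v\ne0$ with $Av=0$.

Take a model of $f$ for the matrix $A$ and the parameter $D$. By (M1), its offers satisfy the assumption of Lemma 12. By that lemma and (M2), there is $\nu$ such that every minimizer of $f-\nu A$ has norm at most $R(m,D)\le R$.

*Comparison.* Let $v$ minimize $f$. Then $y-v$ minimizes $\psi_\varepsilon$ on $[0,y]$, so $|y-v|\le R$. Let $v'$ be the minimizer of $f-\nu A$ given by Lemma 13. Then $|v'|\le R$. As $Ay=0$,

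$$\|A(v'-v)\|_\infty=\|Av'+A(y-v)\|_\infty\le2\Delta R.$$

Lemma 13 now yields

$$|y|\le|y-v|+|v-v'|+|v'|\le2R\big(1+m\,m!\,(\rho\Delta)^m\big)\le2DR.\qquad\square$$

## 5 Properties of the resulting solutions

### 5.1 Global optimality

**Theorem 15.** *Let $h\ge0$ and*

$$k=\big(12m\Delta^2\big)^{(27m)^h\,h!}.$$

*The class $\mathcal C_h$ has step size $k$. Consequently, if $f\in\mathcal C_h$ and $\mathfrak J$ is $k$-complete, every blockwise optimal solution is globally optimal. Algorithm BCD then terminates with a global optimum for every feasible starting solution and every order of the blocks.*

*Proof.* Call a closed class *$(\kappa,e)$-regular* if it has $(\kappa,\kappa^{t+1}L^e)$-models. By Lemma 9 such a class has step size $\kappa$. By Lemma 10 and the remark following it, $\mathcal C_0$ is $(\kappa_0,1)$-regular with $\kappa_0=12m\Delta^2$.

Let a class be $(\kappa,e)$-regular with $\kappa\ge\kappa_0$. We determine the effect of the two operations.

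*Sums.* Since $2\kappa\Delta+1\le\kappa^2$, Lemma 11 shows that the class of sums is $(\kappa^3,e+1)$-regular.

*Constraints.* With $\rho=\kappa$ in (2) we have $D\le(2m\Delta\kappa)^m\le\kappa^{2m}$. Theorem 14 gives $\rho D\le\kappa^{2m+1}$ and

$$R'(t,L)=2D^{e+1}\kappa^{t+m+1}L^e\le\kappa^{\,t+m(2e+5)}L^e.$$

So the constrained class is $(\kappa^{m(2e+5)},e)$-regular.

Suppose that $\mathcal C_{i-1}$ is $(\kappa_{i-1},i)$-regular. Forming sums and then adding constraints shows that $\mathcal C_i$ is $(\kappa_{i-1}^{3m(2i+7)},i+1)$-regular. As $2i+7\le9i$, we may take $\kappa_i=\kappa_{i-1}^{27mi}$. This gives $\kappa_h=k$.

Finally, if $x$ is feasible but not optimal, there is a better $w$ with $|w-x|\le k$. The at most $k$ variables in which $w$ and $x$ differ lie in a common block. So $x$ is not blockwise optimal. □

A global optimum is also Pareto optimal with respect to the objectives of the stages. For the classes $\mathcal C_h$, sufficient overlap between the blocks therefore removes the restriction to one coupling constraint in [JS18, Theorem 22].

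### 5.2 The gap for smaller blocks

For one level of coupling, much smaller blocks already lead close to an optimum.

**Theorem 16.** *Let $f\in\mathcal C_1$ have only jump M♮-convex stages, and put*

$$k_1=4\,(m+1)!\,(4\Delta)^m,\qquad R_1=\tfrac32\,(2\Delta+1)^{2m}k_1^2 .$$

*If $\mathfrak J$ is $k_1$-complete, then every blockwise optimal solution has $\ell_1$-distance at most $R_1$ from an optimal solution. In particular, if $f(x)=c^\top x$ on $\operatorname{dom}f$, its objective value exceeds the optimum by at most $R_1\|c\|_\infty$. If $\mathfrak J$ is $R_1$-complete, every blockwise optimal solution is optimal.*

*Proof.* By (F1), the sum of the stages is jump M♮-convex. Apply Lemma 10 and Theorem 14 with $\rho=4$, so that $\rho D=k_1$. The resulting models have

$$R'(0,1)=2D\cdot12(2\Delta+1)^{2m}D=R_1 .$$

Let $x$ be blockwise optimal and let $y$ be optimal. No point within distance $k_1$ of $x$ is better than $x$. By Lemma 9, some minimizer of $f$ on $[x,y]$ lies within distance $R_1$ of $x$, and this point is optimal. The remaining statements follow, the last one because $R_1\ge k_1$. □

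### 5.3 Necessity of the assumptions

The first example adapts the standard construction of large Graver elements, compare [KPW20]. It shows that $k_1$ is best possible up to a factor depending only on $m$. It also shows that the exponent in Theorem 15 must be at least of order $m^h$.

**Example 17.** Let $T_1$ be the system $z_{i+1}=\Delta z_i$, $i=1,\dots,m$. For $h\ge2$, let $T_h$ consist of $m+1$ copies of $T_{h-1}$ and $m$ further equations. These set the first variable of each copy after the first equal to the last variable of the preceding copy.

By induction, the integer solutions of $T_h$ are the multiples of one positive vector. Its first entry is $1$, and its last and largest entry is

$$S_h=\Delta^{m(m+1)^{h-1}}.$$

Replace every variable by a sum of $N$ binary variables, where $N$ is a multiple of $S_h$, and minimize $-\sum_ix_i$. Regard each binary variable as a stage. The problem belongs to $\mathcal C_h$ and has $n=(m+1)^hN$ variables.

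Every nonzero feasible solution has at least $S_h$ ones. So $x=0$ is blockwise optimal for every cover whose blocks have fewer than $S_h$ variables. Its distance from every optimal solution and its gap are both at least $N=n/(m+1)^h$.

One might expect Theorem 15 to extend to all stages for which pairs of variables suffice without coupling. The next example shows that it does not.

**Example 18.** Let $n$ be even, and fix $x^\circ\in\{0,1\}^n$ with $|x^\circ|=n/2$. Put

$$X=\{x\in\{0,1\}^n:|x|\ne n/2\}\cup\{x^\circ,\ \mathbf 1-x^\circ\}.$$

Let $x,y\in X$ and let $s$ be an $(x,y)$-increment. If $x+s\notin X$, then $x+s+s'\in X$ for every $(x+s,y)$-increment $s'$. So $X$ is a delta-matroid.

Every 2-complete cover solves all linear problems on $X$. Indeed, let $y$ be cheaper than $x$, and choose an increment $s$ that lowers the cost. If $x+s\notin X$, choose a second increment $s'$, one that lowers the cost if possible. If there is none that does, then $x+s+s'$ is at most as expensive as $y$. In each case $x$ is improved by changing at most two variables.

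Now add the single constraint $\sum_ix_i=n/2$. Only $x^\circ$ and $\mathbf 1-x^\circ$ remain feasible. No block other than the set of all variables allows a move between them.

## 6 Application to multi-stage problems

Theorem 15 tells us how blocks can be chosen for $f\in\mathcal C_h$. Split the variables arbitrarily into $q\ge k$ groups, and take all unions of $k$ groups as blocks. This cover is $k$-complete and has uniform structure in the sense of [JS18].

If the groups are the stages, it suffices to re-optimize $k$ stages at a time, however many there are. If the groups have equal size and $q=\lceil k/\delta\rceil$, each block contains at most a fraction $\delta$ of the variables. The number of blocks then does not depend on $n$.

A random choice of the blocks also gives linear convergence.

**Corollary 19.** *Let $f\in\mathcal C_h$ have minimum $f^*$, let $k$ be as in Theorem 15, and let $d\ge1$ bound the $\ell_1$-diameter of $\operatorname{dom}f$. For every feasible $x$ there is $w$ with $|w-x|\le k$ and*

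$$f(x)-f(w)\ge\frac{f(x)-f^*}{d}.$$

*If each iteration uses an independent, uniformly random block of a $k$-complete cover with $p$ blocks, then the iterates satisfy*

$$\mathbb E\big[f(x^{(i)})-f^*\big]\le\Big(1-\frac1{pd}\Big)^i\big(f(x^{(0)})-f^*\big).$$

*Proof.* We may assume that $x$ is not optimal. Let $y$ be optimal and let $0<\eta<(f(x)-f^*)/d$. The function $w\mapsto f(w)+\eta|w-x|$, restricted to $[x,y]$, belongs to $\mathcal C_h$ and is smaller at $y$ than at $x$. Theorem 15 gives $w\neq x$ with $|w-x|\le k$ and $f(x)-f(w)>\eta$. Since there are only finitely many $w$, the first claim follows by letting $\eta$ tend to its upper bound.

With probability at least $1/p$, the chosen block contains all variables in which $w$ and $x$ differ. No iteration increases $f$, so the second claim follows. □

For matroid stages, the best short move can be found without enumerating the blocks.

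**Corollary 20.** *Consider a problem of the form in Definition 4 with a given hierarchy of depth $h\ge1$. Suppose that each stage is an integer linear function on the bases of a matroid given by an independence oracle. Then an optimal solution can be found, or infeasibility detected, in time $\phi(m,\Delta,h)$ times a polynomial in the input size, for a computable function $\phi$.*

*Proof.* Let $c$ be the cost vector. After removing zero rows, there are at most $mhn$ equations. We may assume that their right-hand sides have absolute value at most $n\Delta$, since otherwise the problem is infeasible.

Add to each equation two artificial variables with coefficients $+1$ and $-1$, range $\{0,\dots,2n\Delta\}$ and cost $|c|+1$. Each of them is a stage. The new problem belongs to $\mathcal C_h$, and any choice of bases extends to a feasible solution. Its optimal solutions have all artificial variables equal to zero if and only if the original problem is feasible. The diameter $d$ is polynomial in $n$, $m$, $h$ and $\Delta$.

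Repeatedly replace the current solution $x$ by a best feasible $w$ with $|w-x|\le k$. By Corollary 19 and the integrality of the costs, an optimum is reached after $O(d\log(2+\text{initial gap}))$ replacements. It remains to compute $w$.

The variables of one matroid occur in at most $hm$ equations. Classify them by their column in these equations and by their value in $x$. This gives at most $2(2\Delta+1)^{hm}$ classes. Prescribing the number of changed variables in each class is a partition matroid constraint. So a cheapest basis with prescribed numbers can be found by weighted matroid intersection [Schr03, Chapter 41]. The number of prescriptions with at most $k$ changes depends only on $m$, $\Delta$ and $h$. Changes of an artificial variable are enumerated directly.

Now process the hierarchy from the leaves to the root, adding the children of a node one at a time. Store a cheapest move for each norm at most $k$ and each effect on the equations at this node and above it. There are at most $(k+1)(2k\Delta+1)^{hm}$ such entries. When all children of a node have been added, discard the entries with a nonzero effect on the node's own equations. The cheapest remaining entry at the root gives $w$. □

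## 7 Conclusion and further research

We have shown that blockwise coordinate descent is an exact method for hierarchically coupled jump M♮-convex or small stages, provided that every $k$ variables share a block. The number $k$ depends only on the depth of the hierarchy, the number of constraints per node, and the bound $\Delta$. The proof isolates a property, the existence of local models, that is inherited under sums and under coupling constraints. Any further closed class of stages with such models can be added to the theorem.

Some questions remain open. For one level of coupling, jump M♮-convex stages and fixed $m$, the threshold for a bounded distance to an optimum is $\Theta(\Delta^m)$. For exact optimality, our bounds only place the threshold between $\Delta^m$ and $O(\Delta^{4m})$. Corollary 19 concerns a random choice of blocks, and we have not bounded the number of rounds for a fixed cyclic order. Finally, Corollary 20 relies on matroid intersection. We do not know whether it extends to even delta-matroids given by an oracle.

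## References

[BC95] A. Bouchet and W. H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM Journal on Discrete Mathematics*, 8:17–32, 1995.

[CEH+21] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. In *Proceedings of SODA*, 2021.

[CM18] L. Chen and D. Marx. Covering a tree with rooted subtrees – parameterized and approximation algorithms. In *Proceedings of SODA*, 2018.

[EHK18] F. Eisenbrand, C. Hunkenschröder, and K.-M. Klein. Faster algorithms for integer programs with block structure. In *Proceedings of ICALP*, 2018.

[ERW24] F. Eisenbrand, L. Rohwedder, and K. Węgrzycki. Sensitivity, proximity and FPT algorithms for exact matroid problems. In *Proceedings of FOCS*, 2024. arXiv:2404.03747.

[Gra75] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming*, 9:207–226, 1975.

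[Hil57] C. Hildreth. A quadratic programming procedure. *Naval Research Logistics Quarterly*, 4:79–85, 1957.

[HOR13] R. Hemmecke, S. Onn, and L. Romanchuk. $n$-fold integer programming in cubic time. *Mathematical Programming*, 137:325–341, 2013.

[JS18] S. Jäger and A. Schöbel. The blockwise coordinate descent method for integer programs. Preprint 2018-15, Institut für Numerische und Angewandte Mathematik, Universität Göttingen, 2018.

[Kar93] D. R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *Proceedings of SODA*, 1993.

[KLO18] M. Koutecký, A. Levin, and S. Onn. A parameterized strongly polynomial algorithm for block structured integer programs. In *Proceedings of ICALP*, 2018.

[KMT07] Y. Kobayashi, K. Murota, and K. Tanaka. Operations on M-convex functions on jump systems. *SIAM Journal on Discrete Mathematics*, 21:107–129, 2007.

[KMW12] Y. Kobayashi, K. Murota, and R. Weismantel. Cone superadditivity of discrete convex functions. *Mathematical Programming*, 135:25–44, 2012.

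[KPW20] D. Knop, M. Pilipczuk, and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. *ACM Transactions on Computation Theory*, 12(3), 2020.

[Liu26] X. Liu. Jensen's inequality on parity classes of jump M-convex functions. arXiv:2610.13965, 2026.

[LOX26] S. Liu, T. Oki, and C. Xu. Proximity theorem and FPT algorithm for minimum group-labeled matroid bases. arXiv:2610.32798, 2026.

[MMS02] S. Moriguchi, K. Murota, and A. Shioura. Scaling algorithms for M-convex function minimization. *IEICE Transactions on Fundamentals*, E85-A:922–929, 2002.

[Mur06] K. Murota. M-convex functions on jump systems: A general framework for minsquare graph factor problem. *SIAM Journal on Discrete Mathematics*, 20:213–226, 2006.

[Mur21] K. Murota. A note on M-convex functions on jump systems. *Discrete Applied Mathematics*, 289:492–502, 2021. arXiv:1907.06209.

[Sch17] A. Schöbel. An eigenmodel for iterative line planning, timetabling and vehicle scheduling in public transportation. *Transportation Research C*, 74:348–365, 2017.

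[Schr86] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[Schr03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[War63] J. Warga. Minimizing certain convex functions. *Journal of the Society for Industrial and Applied Mathematics*, 11:588–593, 1963.
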